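# Near-Optimal Scalarized Consensus over Time-Varying Directed Networks with Reception Logs, with Application to Network Linear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalarized compression lets each node broadcast one real number per round in place of an $m$-dimensional state. We determine, up to a polylogarithmic factor, how long exact consensus then takes on any time-varying directed network of $n$ nodes, provided that packets may also carry data-independent logs of past receptions. Let $\tau_m$ be the time within which any node could always convey $m$ scalars to any other, if it had the network to itself and knew the future. No deterministic protocol with continuous messages can guarantee consensus in less time. We give a deterministic linear protocol that reaches exact average consensus in $O(\tau_m\log^3 n)$ rounds, although no node knows who will hear it. A factor $\Omega(\log n)$ is unavoidable for deterministic causal linear protocols, already for $m=1$. If every round is strongly connected, our bound is $O((m+n)\log^3 n)$, against $O(mn)$ for network-coded flooding. The logs then take $O(n^3)$ bits per packet, and a finite-field version with long packets is near-optimal with every bit counted. As an application, we solve network linear equations at the rate of conjugate gradients, with one consensus per iteration.

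**Index Terms:** Network linear equation; Consensus; Scalar communication; Communication loss; Network coding

## I. Introduction

Distributed solvers for network linear equations [1], [2] repeatedly average vectors that have the dimension $m$ of the unknown. Wang, Ren, Yuan and Shi [3] showed that one scalar per node and round is enough for linear convergence on a fixed undirected graph. Each node broadcasts the inner product of its state with a common compression vector, and its neighbors unfold that scalar along the same vector. Their aim was to lower the total communication, which they examined by simulation, and they left communication loss as an open issue. Both points lead to one question: how many scalar rounds does consensus require when links appear, disappear and fail?

Later work extends scalarization to optimization [4], [5]. Other compressors have been combined with gossip on fixed graphs [6], [7] and on time-varying digraphs [8]. On a fixed, known network, one can instead pipeline partial sums along trees [9], [10]. If the network changes but its future is known, the duality between summation and multicast delivers a sum to one receiver as fast as the minimum cuts allow [11], [12]. That construction is not causal, because each node must precode its data against the links that will exist later.

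Without knowledge of the future, the best general method for exact summation that we know of is to deliver all $nm$ input entries by random linear network coding. On strongly connected rounds this takes $O(nm)$ rounds and needs long headers [13], [14]. Network coding is optimal for *delivering* data on every time-varying network [15], but it does not exploit the fact that a sum has only $m$ entries. Aggregation with short messages has been studied on undirected dynamic graphs, at a cost per entry that is polynomial in $n$ when the graph changes quickly [16], [17].

In this paper, we prove a counterpart of [15] for summation. Packets carry one scalar together with logs of who received what. The logs do not depend on the data.

- On every time-varying directed network, one deterministic protocol computes the exact sum at all nodes in $O(\tau_m\log^3 n)$ rounds, where $\tau_m$ is the clairvoyant time for a single point-to-point transfer (Theorem 2).
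- Every deterministic protocol with continuous messages needs $\tau_m$ rounds for some starting time (Theorem 1). For $m=1$, deterministic causal linear protocols must lose a further factor $\Omega(\log n)$ on some networks (Theorem 3).
- Under switching or random loss on strongly connected graphs, $m$ and $n$ enter the number of rounds additively, up to logarithms (Theorem 4). With strongly connected rounds and long packets, this remains true when the logs are charged (Theorem 5).
- Network linear equations with condition number $\kappa$ are solved to relative residual $\epsilon$ with $O(\kappa\log(2/\epsilon))$ sums (Theorem 6).

Our protocol retains the compression and unfolding steps of [3], but chooses the unfolding *after* the transmissions. Nodes first exchange generic scalars. They then read the logs and find a few nodes that jointly hold most of the information. Generic coding and its relation to flows are standard [13], [18]. The new ingredient is Lemma 1, which shows that such a small set of nodes always exists.

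**Notation.** $\|\cdot\|$ is the Euclidean norm, $\mathbf I_m$ is the identity matrix, and $\otimes$ is the Kronecker product. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## II. Problem Definition

Let $\mathrm V=\{1,\dots,n\}$ with $n\ge2$. Node $i$ holds the equation $\mathbf H_i^\top\mathbf v=b_i$ in the unknown $\mathbf v\in\mathbb R^m$. Stacking the equations gives

$$\mathbf H\mathbf v=\mathbf b. \tag{1}$$

**Assumption 1.** Equation (1) has a unique solution $\mathbf v^*$.

We write $\kappa$ for the ratio of the largest to the smallest singular value of $\mathbf H$.

Communication takes place over finitely many *channels*, each owned by one node. In round $k=0,1,\dots$, which lasts from time $k$ to time $k+1$, the owner puts one real number on each of its channels. That number is delivered to an arbitrary, possibly empty, set of nodes. The receivers see which channel it came from, and the sender is told nothing. A *network* is the list of all these delivery sets. Nodes know $n$, $m$, their own index and the owners of the channels.

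In the *broadcast model*, each node owns one channel, as in [3]. Round $k$ is then described by a digraph $\mathrm G[k]$, with an arc $i\to j$ when $j$ hears $i$. Allowing more channels covers point-to-point links and unequal bandwidths.

The *log* of a node for round $k$ lists the channels it received in that round.

**Assumption 2.** Each scalar may be accompanied by a header that is independent of the data. In particular, the header may contain the logs known to the sender.

Headers are charged in Theorem 5 only. Elsewhere we count rounds and assume exact arithmetic.

A protocol is *linear* if each transmitted scalar is the inner product of a data-independent compression vector with the sender's initial entries and received scalars. It is *causal* if the compression vectors of round $k$ depend on the network only through the rounds before $k$.

**Problem.** Each node $i$ holds $\mathbf x_i\in\mathbb R^m$. Design a causal distributed protocol by which every node obtains $\mathbf s=\sum_i\mathbf x_i$, and hence the average, nearly as early as the network permits. Use it to solve (1).

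To say what a network permits, define the *time-expanded graph* $\mathcal G[k,k']$ as follows.

- It has a vertex $(v,l)$ for each $v\in\mathrm V$ and $k\le l\le k'$, and arcs $(v,l)\to(v,l+1)$ of infinite capacity.
- It has an auxiliary vertex for each scalar that is sent in a round $l$ with $k\le l<k'$ and is received by some node. A *transmission arc* of capacity one enters this vertex from $(i,l)$, where $i$ is the sender. Arcs of infinite capacity lead from it to $(j,l+1)$ for all receivers $j$.

**Definition 1.** The interval $[k,k']$ is a *frame* if $\mathcal G[k,k']$ has a flow of value $m$ from $(u,k)$ to $(v,k')$ for each pair $u\ne v$, taken separately. The *transfer time* $\tau_m$ is the least $\tau$ such that every interval $[k,k+\tau]$ is a frame, or $\infty$ if there is none.

An interval that contains a frame is a frame. Put $k_0=0$, and let $k_t$ be the first time at which $[k_{t-1},k_t]$ is a frame. Then $k_t\le t\tau_m$, and $k_t$ can be recognized from the logs of the rounds before it. Statements about time $k_t$ apply whenever it is finite.

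## III. Consensus with Scalar Communication

We begin with the benchmark. No useful estimate of the sum can be guaranteed in less than one frame.

**Theorem 1.** *Suppose that $[k,k']$ is not a frame. Consider any deterministic protocol started at time $k$ whose scalars are continuous functions of the data and whose headers are data-independent. The protocol may depend on the entire network. Then there are data with $\sum_i\|\mathbf x_i\|^2=1$ for which some node's estimate of $\mathbf s$ at time $k'$ has error at least $1$.*

We now describe the protocol. Set

$$d=\lceil 8\ln(8n)\rceil,\qquad L=80d\lceil\log_2n\rceil,\qquad N=(L+1)\big(2\lceil\log_2n\rceil+1\big). \tag{2}$$

The protocol runs in stages. On entering a stage, node $i$ retains a vector $\mathbf z_i\in\mathbb R^{r_i}$ with $0\le r_i\le m$. It also knows data-independent *unfolding matrices* $\mathbf D_1,\dots,\mathbf D_n$ such that

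$$\mathbf s=\sum_{i\in\mathrm V}\mathbf D_i\mathbf z_i. \tag{3}$$

Initially $\mathbf z_i=\mathbf x_i$ and $\mathbf D_i=\mathbf I_m$. The purpose of a stage is to reduce $R=\sum_ir_i$.

Stage $\ell=0,1,\dots$ has the *mixing interval* $[k_{\ell(L+1)},k_{\ell(L+1)+L}]$ and consists of three steps.

**1) Compression.** On each of its channels, node $i$ sends a linear combination of the entries of $\mathbf z_i$ and of the scalars it has received in this stage. The header contains $\ell$ and all logs known to the node. Scalars with a different stage number are ignored, but their logs are read.

The coefficients come from a fixed table known to all nodes. The table has a separate entry for each round, channel and item, where an item is a position in $\mathbf z_i$ or an earlier (round, channel) pair. Its entries are algebraically independent over $\mathbb Q$. Independent Gaussian entries have this property almost surely.

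**2) Selection.** A node performs this step as soon as it has all logs up to the end of the mixing interval. It forms the time-expanded graph of that interval. It adds a source $o$, with an arc of capacity $r_i$ to the first copy of each node $i$. For $Z\subseteq\mathrm V$, let $f(Z)$ be the maximum flow from $o$ to the last copies of the nodes in $Z$.

If $R\ge16m$, the node starts from $Z=\{1\}$ and repeatedly adds a node $v$ with

$$f(Z\cup\{v\})>f(Z)+4m,$$

until there is none. It then computes an integral maximum flow to $Z$ and decomposes it into paths. Ties are broken by a fixed rule, so all nodes obtain the same result. We call the members of $Z$ *collectors*.

**3) Unfolding.** If $\phi_i$ paths begin at node $i$, the first $\phi_i$ entries of $\mathbf z_i$ are assigned to these paths and are called *released*. The other entries are *kept*.

Each path marks a scalar held by the collector at which it ends. This is the scalar on its last transmission arc, or its own released entry if it has no such arc. The vector $\mathbf w$ of marked scalars satisfies

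$$\mathbf w=\mathbf F\,\mathbf z^{\rm rel}+\mathbf F'\,\mathbf z^{\rm kept}, \tag{4}$$

where $\mathbf F$ and $\mathbf F'$ are determined by the logs and the table. The square matrix $\mathbf F$ is invertible (Appendix C).

Eliminating $\mathbf z^{\rm rel}$ from (3) expresses $\mathbf s$ linearly in $\mathbf w$ and $\mathbf z^{\rm kept}$. Each collector adds up the terms that belong to its own marked and kept scalars. It retains the resulting $m$-vector, with unfolding matrix $\mathbf I_m$. Every other node retains its kept entries, with their new coefficient vectors as its unfolding matrix. The node then enters the next stage.

If $R<16m$, the stage is the last one. Each node $v$ then uses $Z=\{v\}$ in Steps 2 and 3. We will show that $f(\{v\})=R$, so that nothing is kept and $v$ obtains $\mathbf s$.

**Remark 1.** The nodes need not know $\tau_m$, and they need not change stage simultaneously. Given the table, the local work consists of maximum flow computations and linear algebra. Unlike in [3], a node stores the scalars it receives during a stage.

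## IV. Main Results

### A. Near-Optimal Consensus on Every Network

**Theorem 2.** *Let Assumption 2 hold. On every network, the protocol of Section III gives every node the exact sum $\mathbf s$ by time $k_N$, where $N=O(\log^3n)$ is defined in (2). In particular, it takes $O(\tau_m\log^3n)$ rounds.*

One table works for all networks. The deliveries may therefore be chosen by an adversary who sees the table, the data and the current messages.

The bound in terms of $\tau_m$ holds from any starting time. By Theorem 1, it is within $O(\log^3n)$ of the best guarantee of a continuous protocol designed for the particular network. The next result shows that this factor cannot be replaced by a constant.

**Theorem 3.** *Let $m=1$ and $n\ge13$. For every deterministic causal linear protocol in the broadcast model, there is a network with $\tau_1\le5$ on which the protocol needs more than $3\lfloor\log_4\frac{n-1}{3}\rfloor$ rounds to compute $\mathbf s$. This holds even if all nodes know all past deliveries.*

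### B. Switching Graphs and Communication Loss

**Theorem 4.** *Let Assumption 2 hold in the broadcast model.*

*(i) If the union of the graphs $\mathrm G[k]$ over any $W$ consecutive rounds is strongly connected, then $\tau_m\le W(m+n)$. The protocol therefore ends within $O(W(m+n)\log^3n)$ rounds.*

*(ii) Suppose that a strongly connected nominal digraph is chosen before each round, possibly depending on the past. Suppose that each of its arcs then delivers with conditional probability at least $p>0$. For $\delta\in(0,1)$, with probability at least $1-\delta$ the protocol ends within*

$$O\Big(\frac{m+n\log(n/p)+\log(1/\delta)}{p}\,\log^3n\Big)$$

*rounds. Losses may be asymmetric, and arbitrarily correlated within a round.*

On a fixed directed ring, $\tau_m\ge\max\{m,n-1\}$. So for $W=1$, part (i) is optimal up to the factor $\log^3n$.

**Remark 2.** The consensus recursion in [3] is

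$$\mathbf x[k+1]=\big(\mathbf I-h\,\mathbf L_{\rm G}\otimes\mathbf C[k]\mathbf C[k]^\top\big)\mathbf x[k],$$

where $\|\mathbf C[k]\|=1$, the Laplacian $\mathbf L_{\rm G}$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, and $0<h<2/\lambda_n$. On a mode with eigenvalue $\lambda_2$, its $k$-step transition matrix has determinant $(1-h\lambda_2)^k$, and hence norm at least $|1-h\lambda_2|^{k/m}$. On a large ring with unit weights, it thus needs $\Omega(mn^2\log(1/\epsilon))$ rounds for accuracy $\epsilon$, whatever the compression vectors. That recursion uses no headers, so we next account for their cost.

**Theorem 5.** *There is an absolute constant $c$ with the following property. Consider the broadcast model with every $\mathrm G[k]$ strongly connected. Let $P$ be a prime, and let $\beta\ge\max\{\log_2P,\ c\,n^3\log_2^3n\}$. There is a deterministic protocol with packets of $O(\beta)$ bits, headers included, that gives every node the sum of $n$ vectors in $\mathbb F_P^m$ within*

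$$O\Big(\Big(\frac{m\log P}{\beta}+n\Big)\log^3n\Big)$$

*rounds.*

On a directed ring, any such protocol needs $\Omega(m\log P/\beta+n)$ rounds. Taking $P$ large enough to prevent overflow covers fixed-point data. For long packets, the gain over flooding therefore depends neither on free headers nor on infinite precision.

### C. Compressed Linear Equation Solver

Each node runs the same copy of the conjugate gradient method on $\mathbf H^\top\mathbf H\mathbf v=\mathbf H^\top\mathbf b$, starting from zero. One call of the protocol computes $\sum_i\mathbf H_ib_i$. In each iteration, one more call computes $\sum_i\mathbf H_i(\mathbf H_i^\top\mathbf g)$ for the current search direction $\mathbf g$.

**Theorem 6.** *Let Assumptions 1 and 2 hold. Let $\epsilon\in(0,1)$ and $K=\min\{m,\lceil\frac\kappa2\ln\frac2\epsilon\rceil\}$. On every network, by time $k_{N(K+1)}$ all nodes hold the same vector $\hat{\mathbf v}$, and*

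$$\|\mathbf H\hat{\mathbf v}-\mathbf b\|\le\epsilon\|\mathbf b\|.$$

*In the broadcast model with strongly connected rounds, this takes $O(n\kappa\log(2/\epsilon)\log^3n)$ rounds.*

**Remark 3.** The last bound does not contain $m$, because Assumption 1 forces $m\le n$. Even with unlimited messages, one exact sum can take $n-1$ rounds. So scalarization raises the worst-case number of rounds per iteration by a factor of only $O(\log^3n)$.

Summing local gradients in the same way reproduces any deterministic centralized gradient method, for convex or nonconvex objectives, at $O(\tau_m\log^3n)$ rounds per gradient.

## V. Conclusions

When packets carry reception logs, summing the vectors of all nodes takes only polylogarithmically longer than sending one vector between the worst pair of nodes. This holds on every time-varying directed network, and it yields scalarized solvers that tolerate switching and communication loss.

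Three questions remain. The worst-case price of causality lies between $\log n$ and $\log^3n$. We do not know how far the headers can be shortened. Finally, our constants are large, and we have not studied the numerical conditioning of (4) over the reals.

## Appendix

### A. A useful lemma

Consider a mixing interval and renumber its frames as $[k_{t-1},k_t]$, $t=1,\dots,L$. Let $o$, $r_i$, $R$ and $f$ be as in Section III. We call $\{(v,k_t):v\in\mathrm V\}$ *layer $t$*.

**Lemma 1.** *Let $R\ge16m$ and $1\in Z\subseteq\mathrm V$. If $f(Z\cup\{v\})\le f(Z)+4m$ for every $v\in\mathrm V$, then $f(Z)\ge 3R/4$.*

*Proof.* Suppose that $R-f(Z)>R/4$. We cover each layer by cuts that are nearly minimum, and show that the number of cuts needed keeps doubling.

*Step 1: Cuts and covers.* Fix an integral maximum flow $\phi$ to $Z$. The graph is acyclic, so $\phi$ decomposes into $f(Z)$ paths.

For $v\in\mathrm V$, let $X_v$ be the sink side of a minimum cut between $o$ and the last copies of $Z\cup\{v\}$. No infinite arc enters $X_v$. Hence $X_v$ contains all copies of $v$ and of node $1$.

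The net flow of $\phi$ into $X_v$ is $f(Z)$, and the capacity entering $X_v$ is $f(Z\cup\{v\})$. Therefore

$$\sum_{e\text{ enters }X_v}\big({\rm cap}(e)-\phi(e)\big)+\sum_{e\text{ leaves }X_v}\phi(e)\le4m. \tag{5}$$

Let $q_t$ be the least number of sets $X_v$ that cover layer $t$. A cover of a layer also covers all earlier layers, so $q_0\le\dots\le q_L\le n$.

The arcs out of $o$ have total unused capacity $R-f(Z)$. Summing (5) over a smallest cover of layer $0$ gives $R-f(Z)\le4mq_0$. Thus

$$R<16mq_0,\qquad q_0\ge2. \tag{6}$$

*Step 2: Stable signatures.* Fix $\theta$ with $80d\le\theta\le L$, and put $q=q_\theta$. Let $J\subseteq\mathrm V$, with $|J|=q$, index a smallest cover of layer $\theta$. Give each vertex $x$ of $\mathcal G[k_0,k_\theta]$ the *signature*

$$\sigma(x)=\{j\in J:\ x\in X_j\}.$$

If $x\to y$ is an infinite arc, then $\sigma(y)\subseteq\sigma(x)$. Every vertex of $\mathcal G[k_0,k_t]$ reaches layer $t$ along infinite arcs. In particular, all signatures are nonempty.

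For $1\le t\le\theta$, call a set $\sigma\subseteq J$ *stable in frame $t$* if two conditions hold:

- $\sigma$ is the signature of a vertex in layer $t-1$;
- no signature in layer $t$ is a proper subset of $\sigma$.

Following infinite arcs to layer $t$, we see that for such a set

$$\text{no vertex of }\mathcal G[k_0,k_t]\text{ has a signature properly contained in }\sigma. \tag{7}$$

The set $J$ itself is never stable. Otherwise every signature in layer $t$ would equal $J$, giving $q_t=1$, contrary to (6).

Let $a_t$ be the number of sets that are stable in frame $t$.

*Step 3: There are few stable signatures.* Let $\sigma$ be stable in frame $t$. The vertices of $\mathcal G[k_{t-1},k_t]$ with signature $\sigma$ include some $(u,k_{t-1})$. They include no copy of node $1$, whose signature is $J$. By the definition of a frame, the arcs of this frame that leave this vertex set have total capacity at least $m$. Call these arcs *critical*.

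If $x\to y$ is critical, then $\sigma(y)\ne\sigma(x)$, so (7) gives $\sigma(y)\not\subseteq\sigma(x)$. The arc thus enters some $X_j$ with $j\in J$. It is therefore not infinite, and has capacity one. Different pairs $(t,\sigma)$ give different arcs. So there are at least $m\sum_{t\le\theta}a_t$ critical arcs.

Sum (5) over $j\in J$, and write $U$ and $E$ for the totals of its first and second terms. Then $U+E\le4mq$. At most $U$ critical arcs carry no flow.

Now let $x\to y$ and $x'\to y'$ be consecutive critical arcs on one path of $\phi$. Suppose that no arc on the subpath from $x$ to $x'$ leaves any $X_j$ with $j\in J$. Signatures then only grow along that subpath, and

$$\sigma(x)\subsetneq\sigma(y)\subseteq\sigma(x').$$

This contradicts (7) for the stable set $\sigma(x')$.

Hence a path with $g$ critical arcs has at least $g-1$ arcs that leave some $X_j$ with $j\in J$. Summing over paths, at most $f(Z)+E$ critical arcs carry flow. By (6),

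$$m\sum_{t=1}^{\theta}a_t\le U+E+f(Z)\le4mq+R<20mq. \tag{8}$$

*Step 4: Stable signatures give covers.* We claim that, for $0\le t\le\theta-d$,

$$q_t\le\frac q4+a_{t+1}+\dots+a_{t+d}. \tag{9}$$

It suffices to find a subset of $J$ of at most this size that meets every signature in layer $t$.

First take a signature in layer $t$ with at most $d$ elements. Either it is stable in frame $t+1$, or it properly contains a signature in layer $t+1$. In the second case, repeat the argument with the smaller signature. Signatures are nonempty, so the second case cannot occur $d$ times in a row. The original signature therefore contains a set that is stable in one of the frames $t+1,\dots,t+d$. Choosing one element of each such stable set takes care of all signatures with at most $d$ elements.

Layer $t$ has at most $n$ signatures with more than $d$ elements. Choose each element of $J$ independently with probability $1/8$, and add one element of each such signature that is missed. The expected number of elements chosen is at most

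$$q/8+n(7/8)^d\le q/8+1/8\le q/4.$$

Some outcome is no larger than this, which proves (9).

*Step 5: Doubling.* Suppose that $q_{\theta-80d}\ge q/2$. Apply (9) at $t=\theta-80d,\ \theta-79d,\ \dots,\ \theta-d$. Each of these $80$ disjoint blocks of frames contributes at least $q/4$ to $\sum_ta_t$. The sum is then at least $20q$, contradicting (8).

Hence $q_\theta>2q_{\theta-80d}$ whenever $80d\le\theta\le L$. By (2), $q_L>2^{\lceil\log_2n\rceil}q_0>n$, which is impossible. ∎

### B. Proof of Theorem 1

Some pair $u\ne v$ has a cut of capacity $g\le m-1$ between $(u,k)$ and $(v,k')$. Let $\mathbf x_u=\boldsymbol\xi$ range over the unit sphere, and set all other data to zero.

No infinite arc enters the sink side of the cut. By induction on time, everything known to a node copy on that side is a function of the $g$ scalars on the cut arcs.

These scalars define a continuous map from the unit sphere of $\mathbb R^m$ to $\mathbb R^g$. By the Borsuk–Ulam theorem, the map takes the same value at some pair $\pm\boldsymbol\xi$. Node $v$ then gives the same estimate for the sums $\boldsymbol\xi$ and $-\boldsymbol\xi$. One of the two errors is at least $1$. ∎

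### C. Proof of Theorem 2

*Timing.* In a frame, each node has a time-respecting path to every other node. So the logs up to the end of a mixing interval reach all nodes during the following frame. No node can have all of them before the interval ends. By induction, all nodes are in stage $\ell$ throughout its mixing interval, and all have completed that stage by time $k_{(\ell+1)(L+1)}$.

The times at which nodes change stage, the numbers $r_i$, the sets $Z$ and the paths depend only on the network. For the current stage, they are determined by the logs used in Step 2. Every node can therefore compute the matrices in (4).

*Invertibility.* Fix the network and regard the table entries as indeterminates. The entries of $\mathbf F$ are polynomials in them with integer coefficients.

Each transmission arc lies on at most one path. On an arc that does, give coefficient $1$ to the item by which the path reached the sender. This item is the path's released entry or the scalar on its previous transmission arc. Set all other coefficients to $0$.

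Each path now carries its released entry unchanged, so $\mathbf F$ is a permutation matrix. Hence $\det\mathbf F$ is a nonzero polynomial, and it does not vanish at algebraically independent values. Step 3 is thus well defined and preserves (3).

*Progress.* Let $R\ge16m$. Each node added to $Z$ raises $f$ by more than $4m$, and $f\le R$. So $|Z|\le1+R/(4m)$. By Lemma 1, at most $R/4$ entries are kept. The new total is therefore at most

$$m|Z|+\frac R4\le m+\frac R2\le\frac9{16}R.$$

Initially $R=nm$, and $(9/16)^2<1/2$. So $R<16m$ after at most $2\lceil\log_2n\rceil$ stages.

*The last stage.* Consider a finite cut between $o$ and the last copy of a node $v$. If all first copies lie on the sink side, its capacity is at least $R$.

Otherwise the first copy of some node $u$ lies on the source side. Then all copies of $u$ lie on the source side, and all copies of $v$ lie on the sink side. Each frame contributes at least $m$ to the cut, so its capacity is at least $Lm>R$.

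Hence $f(\{v\})=R$, and $v$ obtains $\mathbf s$. In total, at most $N$ frames are used. ∎

### D. Proof of Theorem 3

Let $M=\lfloor\log_4\frac{n-1}3\rfloor$. We construct the network in blocks of three rounds, while restricting the data to smaller and smaller subspaces.

After $t$ blocks, the subspace will have coordinates $\xi_1,\dots,\xi_{4^{M-t}}$, and on it the following will hold:

- the sum of the data is $\sum_a\xi_a$;
- there are disjoint clusters $\mathrm V_a$ of nodes, and every number held in $\mathrm V_a$ is a fixed multiple of $\xi_a$;
- all other nodes, including node $1$, are *blank*, meaning that they hold only zeros.

For $t=0$, take $4^M$ singleton clusters that avoid node $1$, and set all other data to zero.

For the next block, split the clusters into groups of four. For each pair $\{a,b\}$ within a group, choose a separate blank node other than node $1$ as its *relay*. Fewer than $2\cdot4^M$ relays are needed over all blocks, so there are enough nodes.

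In the first round, the relay of $\{a,b\}$ hears all of $\mathrm V_a\cup\mathrm V_b$, and node $1$ hears all blank nodes. By causality, the scalar that this relay sends in the second round is now a fixed linear form $y_{ab}$ in $\xi_a$ and $\xi_b$.

In the second round, node $1$ hears some relays of each group. For the group $\{1,2,3,4\}$ they are chosen as follows.

- If some $y_{ab}$ is not a nonzero multiple of $\xi_a+\xi_b$, node $1$ hears the relays of $\{a,b\}$ and of the complementary pair.
- Otherwise it hears the relays of $\{1,2\}$, $\{1,3\}$ and $\{1,4\}$.

In both cases, $\xi_1+\xi_2+\xi_3+\xi_4$ is outside the span of the forms heard. In the first case this is because the two pairs are disjoint. In the second, the three forms vanish at $(1,-1,-1,-1)$ and the sum does not.

In the third round, every node hears node $1$. There are no other deliveries in the block.

Restrict each group to a line on which the forms heard vanish and the group sum does not. Take the group sum as the new coordinate, and merge the four clusters and six relays into one cluster. Node $1$ remains blank, so its broadcast is zero, and the three properties are preserved.

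The chosen pairs cover each group. Hence every node reaches node $1$ in the first two rounds of a block, and each block is a frame. After $M$ blocks, use the complete digraph in every round. Any five consecutive rounds then contain a frame, so $\tau_1\le5$.

At time $3M$, node $1$ holds only zeros on a line on which the sum is not identically zero. It therefore cannot know the sum. ∎

### E. Proof of Theorem 4

Take a finite cut between $(u,k)$ and $(v,k+T)$. Let $A_l$ be the set of nodes whose copy at time $l$ lies on the source side. Then $A_k\subseteq\dots\subseteq A_{k+T}$ is a chain of nonempty proper subsets of $\mathrm V$, and it changes in fewer than $n$ rounds.

Suppose that $A_l=A_{l+1}$, and that in round $l$ a node outside $A_l$ hears a node inside it. The auxiliary vertex of that scalar must lie on the sink side. Its transmission arc is therefore in the cut.

(i) Let $T=W(m+n)$, and split the interval into $m+n$ blocks of $W$ rounds. The chain is constant on at least $m$ blocks. By strong connectivity, each of these blocks contributes a cut arc. So the interval is a frame, and Theorem 2 applies.

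(ii) A chain is determined by the time, if any, at which each node joins it. So there are at most $(T+2)^n$ chains.

Fix one. It is constant in at least $T-n$ rounds. In each of them, some nominal arc leaves $A_l$ and delivers with conditional probability at least $p$. The number of rounds that contribute a cut arc thus stochastically dominates a binomial variable with parameters $T-n$ and $p$.

If $p(T-n)\ge2m$, the Chernoff bound and a union bound show that the interval fails to be a frame with probability at most

$$(T+2)^n\,e^{-p(T-n)/8}.$$

This is at most $\delta/N$ for some $T=O\big(p^{-1}(m+n\log(n/p)+\log(1/\delta))\big)$. A union bound over $N$ consecutive intervals gives $k_N\le NT$ with probability at least $1-\delta$. ∎

### F. Proof of Theorem 5

As in [14], we use a field large enough for one table to serve all networks. Let $\nu=\lceil\beta/\log_2P\rceil$ and $\mathbb F=\mathbb F_{P^\nu}$, so that $\beta\le\log_2|\mathbb F|\le2\beta$. Addition in $\mathbb F$ is coordinatewise addition in $\mathbb F_P^\nu$.

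Split each input into $\lceil m/(\nu n)\rceil$ blocks of $n$ elements of $\mathbb F$. Sum the blocks one after another, restarting the protocol each time with dimension $n$ over $\mathbb F$. By Theorem 4(i), we may allot $T=2nN=O(n\log^3n)$ rounds to each block. This gives the stated number of rounds.

It remains to choose the table. There are at most $2^{n^2T}$ networks of length $T$. Each requires at most $N+n$ determinants to be nonzero, and each determinant has degree at most $n^2T$. These polynomials are nonzero over $\mathbb F$, since Appendix C gives points at which they equal $\pm1$.

For $c$ large enough, their product has degree less than $2^\beta\le|\mathbb F|$. It is therefore nonzero at some table with entries in $\mathbb F$.

Finally, a log reaches all nodes within $n-1$ rounds. A packet thus needs only the logs of the last $n$ rounds. Together with the stage number, these take $O(n^3)$ bits. ∎

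### G. Proof of Theorem 6

A node begins the next sum as soon as it finishes the current one, and it continues the numbering of stages. The timing argument of Appendix C is unchanged, so $K+1$ sums are complete by time $k_{N(K+1)}$.

The sums are exact, so all nodes compute the same conjugate gradient iterates $\mathbf v_0=\mathbf 0,\mathbf v_1,\dots,\mathbf v_K$. If the residual vanishes earlier, the nodes keep their iterate and sum zero vectors.

The matrix $\mathbf H^\top\mathbf H$ is positive definite with condition number $\kappa^2$. The standard bounds for conjugate gradients [19] give $\mathbf v_m=\mathbf v^*$ and

$$\|\mathbf H(\mathbf v_K-\mathbf v^*)\|\le2\Big(\frac{\kappa-1}{\kappa+1}\Big)^K\|\mathbf H\mathbf v^*\|\le2e^{-2K/\kappa}\|\mathbf b\|.$$

So $\hat{\mathbf v}=\mathbf v_K$ has the required residual. The last statement follows from Theorem 4(i) and $m\le n$. ∎

## References

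[1] S. Mou, J. Liu and A. S. Morse, "A distributed algorithm for solving a linear algebraic equation," *IEEE Trans. Autom. Control*, 2015.

[2] G. Shi, B. D. O. Anderson and U. Helmke, "Network flows that solve linear equations," *IEEE Trans. Autom. Control*, 2017.

[3] L. Wang, Z. Ren, D. Yuan and G. Shi, "Distributed solvers for network linear equations with scalarized compression," arXiv:2401.06332, 2024.

[4] Z. Ren et al., "Distributed optimization by network flows with spatio-temporal compression," arXiv:2409.00002, 2024.

[5] M. Rostami and S. S. Kia, "Scalar communication via random direction refreshing for distributed optimization," arXiv:2610.05666, 2026.

[6] A. Koloskova, S. Stich and M. Jaggi, "Decentralized stochastic optimization and gossip algorithms with compressed communication," *ICML*, 2019.

[7] M. T. Toghani and C. A. Uribe, "On arbitrary compression for decentralized consensus and stochastic optimization over directed networks," arXiv:2204.08160, 2022.

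[8] Y. Chen, A. Hashemi and H. Vikalo, "Decentralized optimization on time-varying directed graphs under communication constraints," arXiv:2005.13189, 2020.

[9] A. Tyurin, "Optimality in decentralized optimization under bandwidth constraints," arXiv:2603.20735, 2026.

[10] Y. Zhou and H. Sun, "On the computation rate of all-reduce," arXiv:2602.22482, 2026.

[11] R. Koetter, M. Effros, T. Ho and M. Médard, "Network codes as codes on graphs," *CISS*, 2004.

[12] B. K. Rai and B. K. Dey, "On network coding for sum-networks," *IEEE Trans. Inf. Theory*, 2012.

[13] T. Ho et al., "A random linear network coding approach to multicast," *IEEE Trans. Inf. Theory*, 2006.

[14] B. Haeupler and D. Karger, "Faster information dissemination in dynamic networks via network coding," *PODC*, 2011.

[15] B. Haeupler, M. Kim and M. Médard, "Optimality of network coding in packet networks," arXiv preprint, 2011.

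[16] F. Kuhn, N. Lynch and R. Oshman, "Distributed computation in dynamic networks," *STOC*, 2010.

[17] S. Abshoff and F. Meyer auf der Heide, "Continuous aggregation in dynamic ad-hoc networks," *SIROCCO*, 2014.

[18] R. Koetter and M. Médard, "An algebraic approach to network coding," *IEEE/ACM Trans. Netw.*, 2003.

[19] A. Greenbaum, *Iterative Methods for Solving Linear Systems*. SIAM, 1997.
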